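# Optimal Curricula in High-dimensional Continual Regression with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of a continual learner depends on the order of its tasks, but existing theory explains this dependence only for particular update rules. This paper optimizes the update rule and the curriculum together. We consider a fixed number $K$ of linear regression tasks in dimension $p\to\infty$, with Gaussian features, Gaussian noise of fixed positive variance, and $O(p)$ samples, each read once. The covariance matrices are known and bounded, and need not commute. The coefficients have a known prior that satisfies a weak concentration condition.

We determine exactly which sample sizes and risks are achievable by learners that have $o(p^2)$ bits of memory and may choose each task adaptively. The answer has the structure of the capacity region of a multiple-access channel. For Gaussian priors, it is attained by continual ridge regression with an explicit matrix penalty. A curriculum fixed in advance, with at most $2K-1$ blocks, is always optimal. If samples have prices and the sample sizes can be chosen, a single pass from the cheapest task to the most expensive one is optimal, whatever the task similarities. If the sample sizes are given and equal, the best curriculum saves at most a factor $1+\frac12+\dots+\frac1K$ in samples over uniform interleaving, and at most a factor $K$ over a single pass. Both constants are sharp.

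## 1. Introduction

A continual learner meets its tasks one after another and cannot keep all their data. Its final performance therefore depends on the *curriculum*, that is, on which task supplies each sample. A learner that stored everything would be indifferent to the order of its data, so the value of a curriculum comes from the limit on memory. Which curriculum is best, how does it depend on task similarity, and how much can it gain? For a fixed algorithm the answers are hard to interpret, because a curriculum may only be compensating for a poor update rule.

Zhao, Su and Yang (2025) asked how model complexity and task similarity affect generalization under different task dynamics. They computed the limiting risk of continual ridge regression for a given sequence of tasks with commuting covariance matrices. We take up the corresponding optimization problem: over all task dynamics, and over all learners with $o(p^2)$ bits of memory, which risks can be reached with given amounts of data? We solve it for a fixed number $K$ of noisy Gaussian regression tasks with known covariances and a known, weakly concentrated prior (Assumptions 1–3). Each task supplies $O(p)$ samples, and each sample is read once. In this setting our contributions are the following.

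- We characterize the achievable sample sizes and risks through one potential function $F$ (Theorem 2). The lower bound allows unlimited computation and adaptive choice of tasks. It is matched with $O(p\log p)$ bits by a fixed curriculum of at most $2K-1$ blocks. For Gaussian priors it is matched by continual ridge regression with a matrix penalty.

- We find optimal orders. When the sample sizes can be chosen, every order of the tasks attains the smallest possible total. When samples also have prices, the cheapest task should come first and the most expensive last, regardless of similarity (Theorem 4). When the sample sizes are given and the covariance matrices are proportional, the tasks should be taken in order of increasing signal-to-noise ratio (Theorem 5).

- We determine how much a curriculum can gain when the sample sizes are given and equal. The sharp factor is the harmonic number $\sum_{j\le K}1/j$ against uniform interleaving, and $K$ against a single pass (Theorem 6).

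### 1.1 Related Works

Quadratic penalties are a standard remedy for forgetting (Kirkpatrick et al., 2017). In linear models, Zhao et al. (2024) showed that a penalty built from the past sample covariance matrices can match joint training. Such a penalty takes quadratic memory in general. Li et al. (2025) related the rank of the penalty to the risk for two tasks. Karpel et al. (2026) and Karpel and Soudry (2026) optimized the regularization strength in high dimensions.

Task order has been studied for specific update rules. Evron et al. (2022) bounded forgetting under cyclic and random orders. Bell and Lawrence (2022), Lin et al. (2023) and Li and Hiratani (2025) related good orders to task similarity. Saglietti et al. (2022) and Mori et al. (2025) analyzed curricula in teacher–student models, the latter by optimal control of gradient descent.

Lower bounds that hold for all learners with limited memory have been of a coarser kind. For one isotropic task with little or no noise, Sharan et al. (2019) proved that high accuracy $\epsilon$ needs $\Omega(p\log\log(1/\epsilon))$ samples, and OpenAI (2026) obtained $\Omega(p\log(1/\epsilon))$. Chen et al. (2022) gave memory bounds for continual PAC learning. Comparing curricula requires exact constants, and a bound that survives adaptive task selection.

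Several of our tools have known origins. The single-task learning curve and the form of the learner in Appendix B.3 come from assumed density filtering and mini-batch message passing (Opper, 1998; Manoel et al., 2017). Dividing the cost of memory by the order of a high moment goes back to Raz (2017) and Sharan et al. (2019). We recall the use of posterior replicas for this purpose from the series of preprints that includes OpenAI (2026). We also use the decorrelation argument of Eldan (2020), and the link between information and causal prediction error due to Duncan (1970). The polyhedral arguments are those of Edmonds (1970) and of multiple-access communication (Rimoldi and Urbanke, 1996; Tse and Hanly, 1998). The harmonic sum arises as it does in submodular covering (Wolsey, 1982).

### 1.2 Organizations and Notations

Section 2 describes the model and the ridge estimator. Section 3 states the main theorem and gives examples. Section 4 derives the optimal curricula, and Section 5 concludes. All proofs are in the Appendix.

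We write $[K]=\{1,\dots,K\}$. For $w\in\mathbb R_+^K$ and $S\subseteq[K]$, let $w(S)=\sum_{s\in S}w_s$ and $|w|=w([K])$. The vector $w^S$ is $w$ with the coordinates outside $S$ set to zero, and $e_s$ is the $s$-th coordinate vector. Vectors are compared coordinatewise, and $\preceq$ is the positive semidefinite order. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Mutual information $I(\cdot\,;\cdot)$ and the divergence $\mathrm{KL}$ are measured in nats.

## 2. Continual Regression with Limited Memory

Let $\beta\in\mathbb R^p$ be drawn from a prior. Given $\beta$, task $s\in[K]$ supplies independent samples
$$x\sim N(0,\Sigma_s),\qquad y=x^\top\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma_s^2),$$
with $\epsilon$ independent of $x$. The excess prediction risk of an estimate on task $s$ is
$$R_s(\hat\beta)=(\hat\beta-\beta)^\top\Sigma_s(\hat\beta-\beta).$$
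Tasks with different coefficient vectors are a special case (Section 3.2.2).

A *learner with $B$ bits* has at most $2^B$ states. At each step it uses its state to choose a task or to stop. If it chooses a task, it receives a fresh sample and computes a new state from that sample and the old state. When it stops, it computes $\hat\beta$ from its state. These maps are arbitrary measurable functions. They may depend on the time, on private randomness, and on the prior and all $\Sigma_s$ and $\sigma_s$. Replay buffers and sketches are allowed as long as they fit in memory. Let $N_s$ be the number of samples requested from task $s$.

We call $(n,d)\in\mathbb R_+^K\times\mathbb R_+^K$ **achievable** if, for every $\delta>0$, there are learners with $o(p^2)$ bits that always satisfy $N_s\le(n_s+\delta)p$ and for which
$$\mathbb P\big(R_s(\hat\beta)\le d_s+\delta\ \text{ for all }s\big)\to1\qquad(p\to\infty).\tag{1}$$
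The achievable set determines, in particular, the smallest attainable average risk for any weights. We also consider achievability under three restrictions on the curriculum:

- **At most $m$ blocks.** The task sequence is fixed in advance and consists of at most $m$ runs, each from one task. A return to a task uses fresh samples.
- **Single pass.** There is one block for each task.
- **Uniform interleaving.** The tasks are cycled, one sample at a time.

To end this section, we analyze a continual ridge estimator. Suppose that $\beta\sim N(0,\Omega/p)$ with $\Omega\succ0$, and put
$$\Lambda(w)=p\Big(\Omega^{-1}+\sum_sw_s\Sigma_s\Big).$$
Start from $\hat\beta=0$ and $w=0$. Given a mini-batch $(X,y)$ from task $s$, set
$$\hat\beta\leftarrow\arg\min_{\theta}\Big\{\sigma_s^{-2}\|y-X\theta\|^2+(\theta-\hat\beta)^\top\Lambda(w)(\theta-\hat\beta)\Big\}.\tag{2}$$
Then, once for each sample of the batch, set
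$$w_s\leftarrow w_s+\Big[p\big(\sigma_s^2+\operatorname{Tr}[\Sigma_s\Lambda(w)^{-1}]\big)+2\|\Omega\|\Big]^{-1}.\tag{3}$$
Between batches, the estimator keeps one vector and $K$ numbers.

**Lemma 1.** *Suppose that $\Sigma_s\preceq I$, that the $\sigma_s>0$ are fixed, and that $\|\Omega\|$ is bounded. For any curriculum and batch sizes fixed in advance,*
$$\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^\top\preceq\Lambda(w)^{-1}$$
*after every batch. Moreover, each sample increases*
$$\sum_s\sigma_s^2w_s+\frac1p\log\det\Big(I+\Omega\sum_sw_s\Sigma_s\Big)\tag{4}$$
*by $1/p+O(1/p^2)$, whichever task it comes from.*

The second statement is a conservation law: the number of samples needed to reach $w$ does not depend on the path. The next section shows that such a law constrains every learner with subquadratic memory.

## 3. Asymptotics of the Optimal Risk

We begin with the Gaussian channel that generalizes (4). For $w\in\mathbb R_+^K$, let
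$$Y_w=\big(\sqrt{pw_s}\,\Sigma_s^{1/2}\beta+Z_s\big)_{s\in[K]},\qquad \Phi_p(w)=\frac2p\,I(\beta;Y_w),$$
where the $Z_s$ are independent standard Gaussian vectors. By Lemma 13,
$$\partial_s\Phi_p(w)=\mathbb E\,R_s\big(\mathbb E[\beta\mid Y_w]\big).\tag{5}$$
This derivative is nonincreasing in every coordinate of $w$, because $Y_u$ can be simulated from $Y_w$ when $u\le w$.

### 3.1 The Main Theorem

**Assumption 1.** The number $K$ and the noise levels $\sigma_s>0$ do not depend on $p$, and $0\preceq\Sigma_s\preceq I$.

**Assumption 2.** We have $\sup_p\mathbb E\|\beta\|^2<\infty$, and $\operatorname{Var}f(\beta)\to0$ uniformly over 1-Lipschitz functions $f$.

**Assumption 3.** The functions $\Phi_p$ converge pointwise to a function $\Phi$.

Assumption 2 holds for $N(0,\Omega/p)$ with bounded $\|\Omega\|$. It also holds when $\sqrt p\,\beta$ consists of independent bounded blocks of bounded size, and it is preserved by Lipschitz maps that fix the origin. It excludes mixtures of well-separated priors. Assumption 3 always holds along a subsequence, since (5) makes the $\Phi_p$ uniformly Lipschitz.

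The limit $\Phi$ is Lipschitz and nondecreasing. It has *diminishing returns*: for $t\ge0$, the increment $\Phi(w+te_s)-\Phi(w)$ is nonincreasing in $w$. Define the potential and the limiting risks by
$$F(w)=\sum_s\sigma_s^2w_s+\Phi(w),\qquad v_s(w)=\lim_{t\downarrow0}\frac{\Phi(w+te_s)-\Phi(w)}t.$$
The limit is also a supremum over $t>0$. Hence $v_s$ is nonincreasing and lower semicontinuous.

**Theorem 2.** *Under Assumptions 1–3, the pair $(n,d)$ is achievable if and only if there is $w\in\mathbb R_+^K$ such that*
$$v(w)\le d\qquad\text{and}\qquad n(S)\ge F(w)-F(w^{S^c})\quad\text{for all }S\subseteq[K].\tag{6}$$
*If such a $w$ exists, the pair is achievable with $O(p\log p)$ bits and at most $2K-1$ blocks. If not, there is $\delta>0$ such that the probability in (1) tends to zero for all learners with $o(p^2)$ bits and $N_s\le(n_s+\delta)p$.*

The proof is in Appendix B.4. The theorem has a simple picture. A learner moves upward in $\mathbb R_+^K$, and at position $w$ it knows as much about $\beta$ as an observer of $Y_w$. A move in direction $s$ costs $p$ times the increase of $F$, in samples of task $s$.

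We call a monotone path made of axis-parallel segments a *staircase*. Its *cost to task $s$* is the total increase of $F$ over its segments in direction $s$. By diminishing returns, the tasks in $S$ are cheapest when they come last, and then they cost $F(w)-F(w^{S^c})$. These are the inequalities in (6). They have the form that arises from successive decoding in a multiple-access channel, with tasks in the role of users.

*Remark.* The memory limit applies at all times. An algorithm that holds a batch of order $p$ samples at once, as in the regime of Zhao, Su and Yang (2025), uses quadratic memory and is not covered by the lower bound. Here each dataset still has size of order $p$, but it is streamed.

### 3.2 Examples

#### 3.2.1 Gaussian Priors

For $\beta\sim N(0,\Omega/p)$, the potential $F$ is the limit of (4).

**Corollary 3.** *Let Assumptions 1 and 3 hold, and let $\beta\sim N(0,\Omega/p)$ with $\Omega\succ0$ and $\|\Omega\|$ bounded. For every achievable $(n,d)$, there is a curriculum with at most $2K-1$ blocks and $N_s\le(n_s+o(1))p$ on which the estimator (2)–(3) satisfies $\limsup_p\mathbb ER_s(\hat\beta)\le d_s$ for all $s$.*

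If $\Omega=r^2I$ and the covariance matrices commute, with limiting joint spectral distribution $H$, then
$$\Phi(w)=\int\log\Big(1+r^2\sum_sw_sx_s\Big)\,dH(x).$$
Thus the similarity measure of Zhao, Su and Yang (2025) determines the whole achievable set.

For comparison, the deterministic equivalent of Couillet et al. (2011) shows that joint ridge regression reaches the risks $v(w)$ with $n_s=w_s\partial_sF(w)$. Reaching the same $w$ with subquadratic memory therefore takes $p\,[\Phi(w)-w^\top\nabla\Phi(w)]$ more samples in total.

#### 3.2.2 Task-specific Coefficients

Suppose that each task has its own coefficient vector in $\mathbb R^{p/K}$. Stack these vectors into $\beta$, and let $\Sigma_s$ be the projection onto the $s$-th of them. If the $K$-tuples of corresponding coordinates are independent copies of $\xi/\sqrt p$, with $\xi\in\mathbb R^K$ bounded or Gaussian, then
$$\Phi(w)=\frac2K\,I\big(\xi;(\sqrt{w_s}\,\xi_s+Z_s)_{s\in[K]}\big),$$
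where now $Z_s\sim N(0,1)$. This covers, for instance, tasks with a shared sparse support. For two Gaussian tasks with unit variances and correlation $\varrho$,
$$\Phi(w)=\tfrac12\log\big(1+w_1+w_2+(1-\varrho^2)w_1w_2\big).$$

## 4. Optimal Curricula

Assumptions 1–3 are in force throughout this section. The proofs are in Appendices B.5 and B.6.

### 4.1 Free Choice of Sample Sizes

**Theorem 4.** *Let a sample of task $s$ have price $\pi_s$, where $0\le\pi_1\le\dots\le\pi_K$. If $(n,d)$ is achievable, there is $n'$ with $\sum_s\pi_sn'_s\le\sum_s\pi_sn_s$ such that $(n',d)$ is achievable by a single pass in the order $1,\dots,K$. In particular, with equal prices, each of the $K!$ orders attains the smallest total sample size for the target $d$.*

Task similarity and noise decide how much data to take from each task, but they play no part in the order. Training on cheap data and then on expensive data is optimal, with no mixing and no return to earlier tasks.

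### 4.2 Given Sample Sizes

When the sample sizes are given, the order does matter. The first result includes isotropic covariance matrices with different scales.

**Theorem 5.** *Suppose that $\Sigma_s=\gamma_s\Sigma$ for constants $\gamma_s>0$, and that $\sigma_1^2/\gamma_1\ge\dots\ge\sigma_K^2/\gamma_K$. Then every achievable pair is achievable by a single pass in the order $1,\dots,K$.*

So the cleanest data should come last. The next result bounds the gain from any curriculum, for arbitrary covariance matrices. Let $h_K=\sum_{j=1}^K1/j$.

**Theorem 6.** *Let $(n,d)$ be achievable, with $n_1=\dots=n_K$.*

1. *The pair $(h_Kn,d)$ is achievable by uniform interleaving.*
2. *The pair $(Kn,d)$ is achievable by a single pass in any order.*

*Neither $h_K$ nor $K$ can be replaced by a smaller constant, even for an isotropic Gaussian prior and commuting covariance matrices. In part 2 this remains true when the best order is used.*

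*Remark.* The extremal examples have very little noise, and this is unavoidable. Any staircase to $w$ costs task $s$ at most $(\sigma_s^2+v_s(0))w_s$, while (6) gives $n_s\ge\sigma_s^2w_s$. Both factors can therefore be replaced by $1+\max_sv_s(0)/\sigma_s^2$.

## 5. Conclusions

For finitely many noisy Gaussian regression tasks with known covariances and a known concentrated prior, we have determined what one-pass learners with subquadratic memory can achieve under any curriculum. The total cost of reaching a given state of knowledge is the same along every path. A curriculum only decides which tasks pay for it. This gives the optimal order under prices, the optimal order for tasks that differ only in quality, and sharp limits on the gain from ordering.

Several questions remain open. The learner for general priors computes posterior means and need not be efficient. We have not treated unknown covariance matrices, or memory of order exactly $p^2$. Finally, the conservation law relies on the cost of a step being affine in the current risk. We do not expect this for nonlinear models such as classification, where the order may matter even with equal prices.

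## Appendix A. Technical Results for Main Proofs

We first reduce to bounded priors. Fix $b$ with $b^2>\sup_p\mathbb E\|\beta\|^2$, and let $\mathbb B$ be the ball of radius $b$. Since $\operatorname{Var}\|\beta\|\to0$, both $\mathbb P(\beta\notin\mathbb B)$ and $\mathbb E[\|\beta\|^2;\beta\notin\mathbb B]$ tend to zero. Conditioning on $\beta\in\mathbb B$ therefore preserves Assumption 2 and changes all probabilities by $o(1)$.

It also preserves $\Phi$. Revealing whether $\beta\in\mathbb B$ changes $I(\beta;Y_w)$ by at most $\log2$. By (5), the case $\beta\notin\mathbb B$ contributes at most $\frac p2|w|\,\mathbb E[\|\beta\|^2;\beta\notin\mathbb B]=o(p)$. Except when we treat the ridge estimator, we may thus assume that $\beta\in\mathbb B$.

Constants $c,C>0$ depend only on $K$, $b$, the noise levels, and bounds on $|w|$ and $\sum_sN_s/p$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ with all other parameters fixed.

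### A.1 Prediction from Gaussian Observations

For each task, fix a grid in $[0,\infty)$ that starts at $0$. To a grid interval of task $s$ of length $\eta$, attach a *unit*
$$Y=\sqrt{p\eta}\,\Sigma_s^{1/2}\beta+Z,$$
with independent standard Gaussian $Z$. The collection $\mathcal Y_w$ of units below a grid point $w$ has a sufficient statistic distributed as $Y_w$.

A *strategy* reads the units of each task in order. Before each unit it chooses the task $s$ and a guess $m\in\mathbb B$, using the units already read and independent randomness. It is then *charged* $\eta R_s(m)$. Its *position* is the grid point up to which it has read.

**Lemma 7.** *Let $u\le w$ be grid points and let $\delta\in(0,1)$. There are sets $\mathcal T_p$ with $\mathbb P(\beta\in\mathcal T_p)\to1$ such that, for every strategy, the following event has probability at most $4e^{-c\delta^2p}$: $\beta\in\mathcal T_p$, the position visits $w$, and the total charge for the units between $u$ and $w$ is at most $\Phi(w)-\Phi(u)-\delta$.*

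*Proof.* Fix the randomness of the strategy. Write $f$ for densities, and let $\iota(w)=\log[f(\mathcal Y_w\mid\beta)/f(\mathcal Y_w)]$. We have $\mathcal Y_w=A\beta+Z$ with $A^\top A\preceq p|w|I$. With $\mu$ denoting the prior,
$$\iota(w)=\langle Z,A\beta\rangle-\log\int\exp\Big(-\tfrac12\|A(\beta-\beta')\|^2+\langle Z,A\beta'\rangle\Big)d\mu(\beta').$$
This function is $C\sqrt p$-Lipschitz in $Z$. Its conditional mean given $\beta$ is $Cp$-Lipschitz on $\mathbb B$ and has expectation $p\Phi_p(w)/2$.

Let $\mathcal T_p$ be the set where this conditional mean is within $\delta p/16$ of $p\Phi(w)/2$, and likewise for $u$. Assumptions 2 and 3 give $\mathbb P(\beta\in\mathcal T_p)\to1$. For $\beta\in\mathcal T_p$, Gaussian concentration shows that each of
$$\iota(w)>\tfrac p2\Phi(w)-\tfrac{\delta p}8,\qquad\iota(u)<\tfrac p2\Phi(u)+\tfrac{\delta p}8$$
fails with probability at most $e^{-c\delta^2p}$.

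The event $E$ that the position visits $w$ is determined by $\mathcal Y_w$. Let $\phi$ be the standard Gaussian density, and put
$$\tilde f(\mathcal Y_w)=\mathbf 1_E\,f(\mathcal Y_u)\prod\phi\big(Y-\sqrt{p\eta}\,\Sigma_s^{1/2}m\big).$$
The product runs over the units between $u$ and $w$, each with its own task, length and guess. For fixed $\mathcal Y_u$, the integral of $\mathbf 1_E\prod\phi$ is the probability of $E$ when those units are generated from the guesses in place of $\beta$. Hence $\int\tilde f\le1$. By Markov's inequality, $\log(\tilde f/f)<\delta p/8$ except with probability $e^{-\delta p/8}$.

On $E$, expanding the Gaussian densities gives
$$\frac p2\cdot\text{charge}=\iota(w)-\iota(u)-\log\frac{\tilde f(\mathcal Y_w)}{f(\mathcal Y_w)}-\sum\sqrt{p\eta}\,\big\langle\Sigma_s^{1/2}(\beta-m),Z\big\rangle.$$
Given $\beta$, the last sum is a martingale with conditionally Gaussian increments and total conditional variance at most $Cp$. It is below $\delta p/8$ except with probability $e^{-c\delta^2p}$. The four bounds together prove the lemma. ∎

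The lemma also bounds risks. Suppose that a strategy stops at $w$ with a guess $m$. Let it read further units of task $s$, of total length $\delta$, with the same guess. Apply the lemma to the points $w\le w+\delta e_s$ with tolerance $\delta^2$. Outside the exceptional event,
$$R_s(m)\ge\frac{\Phi(w+\delta e_s)-\Phi(w)}\delta-\delta\ge v_s(w+\delta e_s)-\delta.\tag{7}$$

### A.2 A Chunk of Samples Contains One Unit

Fix $\beta$, a *center* $m\in\mathbb B$, and $\eta>0$. Consider a *chunk* of $\ell$ samples of task $s$. Write $x_i=\Sigma_s^{1/2}z_i$ with $z_i$ standard Gaussian, and let $Z$ have rows $z_i^\top$. Define
$$a=\frac{\Sigma_s^{1/2}(\beta-m)}{\sigma_s},\qquad\rho_i=\frac{y_i-x_i^\top m}{\sigma_s},\qquad\ell^*=p\eta\big(\sigma_s^2+R_s(m)\big)=p\eta\sigma_s^2(1+\|a\|^2).$$
Multiply $Z$ on the left by an orthogonal matrix that depends only on $\rho$ and has first row $\rho^\top/\|\rho\|$. Let $Z'$ consist of the last $\ell-1$ rows of the result, and put
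$$Y=Z^\top\rho/\|\rho\|+\sqrt{p\eta}\,\Sigma_s^{1/2}m.\tag{8}$$
The chunk can be reconstructed from $(\rho,Y,Z')$ and $m$, without knowing $\beta$.

**Lemma 8.** *We have $\rho\sim N(0,(1+\|a\|^2)I)$. The matrix $Z'$ is independent of $(\rho,Y)$, and its rows are i.i.d. $N(0,(I+aa^\top)^{-1})$. Moreover,*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(Y\mid\rho)\,\Big\|\,N\big(\sqrt{p\eta}\,\Sigma_s^{1/2}\beta,I\big)\Big)\le C+\big(\sqrt\ell-\sqrt{\ell^*}\big)^2.$$

*Proof.* We have $\rho_i=a^\top z_i+\epsilon_i/\sigma_s$. Given $\rho$, the $z_i$ are therefore independent and Gaussian, with means $a\rho_i/(1+\|a\|^2)$ and covariance $(I+aa^\top)^{-1}$. The rotation keeps the rows independent with this covariance, and moves the whole mean into the first row. This proves the first two claims.

Write $\|\rho\|^2=(1+\|a\|^2)\chi^2$, where $\chi^2$ is chi-squared with $\ell$ degrees of freedom. Then
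$$\mathbb E[Y\mid\rho]-\sqrt{p\eta}\,\Sigma_s^{1/2}\beta=\frac{a}{\sqrt{1+\|a\|^2}}\big(\chi-\sqrt{\ell^*}\big).$$
The divergence is thus at most $\frac12\log(1+\|a\|^2)+\frac12(\chi-\sqrt{\ell^*})^2$. Finally, $\mathbb E(\chi-\sqrt\ell)^2\le\operatorname{Var}(\chi^2)/\ell=2$. ∎

### A.3 The Rest of the Chunk Cannot Be Stored

**Lemma 9.** *Let $\beta$ have any law $\nu$ on $\mathbb B$, and fix $m\in\mathbb B$. Given $\beta$, let $Z$ have $N$ independent rows, each distributed as a row of $Z'$ in Lemma 8 for a specified task. Let $P_\beta$ be this conditional law, and let $Q$ be the standard Gaussian law. Let $m^*$ and $\Xi$ be the mean and covariance of $\beta$ given $Z$. Then, for every set $A$ with $Q(A)>0$ and every integer $k\ge1$,*
$$\mathbb E\Big[\log\frac{P_\beta(A)}{Q(A)}\,\Big|\,Z\in A\Big]\le\frac1k\log\frac1{Q(A)}+CN\,\mathbb E\Big[\|m^*-m\|^2+\|\Xi\|_F+k\|\Xi\|_F^2\,\Big|\,Z\in A\Big].$$

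*Proof.* Let $f_\beta=dP_\beta/dQ$ and $\bar f=\int f_\beta\,d\nu$, and let $P$ be the marginal law of $Z$. Given $Z$, draw $\beta_1,\dots,\beta_k$ independently from the posterior, and put $\Gamma=\int\prod_if_{\beta_i}\,dQ$.

Write $\mathbb E_A$ for expectation given $Z\in A$. Under this conditioning, $(Z,\beta_1,\dots,\beta_k)$ has density $\mathbf 1_A\,\bar f^{\,1-k}\prod_if_{\beta_i}/P(A)$ with respect to $Q\otimes\nu^{\otimes k}$. Integrating first over $Z$ gives
$$\mathbb E_A\Big[\bar f(Z)^{k-1}\,\Gamma^{-1}\prod_iP_{\beta_i}(A)\Big]\le P(A)^{k-1},\qquad\mathbb E_A\frac1{\bar f(Z)}=\frac{Q(A)}{P(A)}.$$
Apply Jensen's inequality to both, and add $k-1$ times the second result to the first. This yields
$$k\,\mathbb E_A\log P_\beta(A)\le(k-1)\log Q(A)+\mathbb E_A\log\Gamma.\tag{9}$$

It remains to bound $\log\Gamma$, which is a sum over rows. One row has density $(1+\|a\|^2)^{1/2}e^{-(a^\top z)^2/2}$ with respect to the standard Gaussian law. Let $a_1,\dots,a_k$ be its vectors $a$ for $\beta_1,\dots,\beta_k$, and let $G$ be their Gram matrix. By Gaussian integration, the row contributes $D/2$, where
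$$D=\sum_i\log(1+G_{ii})-\log\det(I+G).$$

Choose a unit vector $e$ whose span contains $\mathbb E[a\mid Z]$. Let $G'$ be the Gram matrix of the components of the $a_i$ orthogonal to $e$. Then $G\succeq G'$ and $G_{ii}=G'_{ii}+\langle a_i,e\rangle^2$.

On positive semidefinite matrices, the Hessian of $X\mapsto-\log\det(I+X)$ has norm at most one with respect to the Frobenius norm. Its gradient at a diagonal matrix is diagonal. Expanding at the diagonal part of $G'$ therefore gives
$$D\le\sum_i\langle a_i,e\rangle^2+\frac12\sum_{i\ne j}(G'_{ij})^2.$$
Given $Z$, the orthogonal components are independent and centered. Hence $\mathbb E[(G'_{ij})^2\mid Z]\le C\|\Xi\|_F^2$ for $i\ne j$. Also, $\mathbb E[\langle a_i,e\rangle^2\mid Z]\le C(\|m^*-m\|^2+\|\Xi\|_F)$. Sum over the rows and substitute in (9). ∎

### A.4 Staircases

**Lemma 10.** *Suppose that $n(S)\ge F(w)-F(w^{S^c})$ for all $S$. Then some staircase from $0$ to $w$ has at most $2K-1$ segments and costs each task $s$ at most $n_s$. Every task has at least one segment, possibly of length zero.*

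*Proof.* By diminishing returns, $S\mapsto F(w)-F(w^{S^c})$ is supermodular. Lower $n$ to a minimal solution $x$ of the inequalities. Every task then lies in a set whose inequality is tight, and by supermodularity a union of tight sets is tight. So $x([K])=F(w)$, and hence $x(S)\le F(w^S)$ for all $S$.

We prove the following claim by induction on $|J|$. Let $u\ge0$, let $\Delta\ge0$ be supported on $J\subseteq[K]$, and put $g(S)=F(u+\Delta^S)-F(u)$. Suppose that $x(S)\le g(S)$ for all $S\subseteq J$, with equality for $S=J$. Then some staircase from $u$ to $u+\Delta$ has cost $x$ and at most $2|J|-1$ segments, including one for each task in $J$.

For $|J|=1$, one segment suffices. Let $|J|\ge2$, and suppose first that $x(S)=g(S)$ for a nonempty proper subset $S$. Apply the claim to $S$ from $u$, and then to $J\setminus S$ from $u+\Delta^S$. The second application is valid because, for $S'\subseteq J\setminus S$,
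$$x(S')=x(S'\cup S)-g(S)\le g(S'\cup S)-g(S).$$
This uses at most $2|J|-2$ segments.

Otherwise, pick $s\in J$ and advance by $t$ in direction $s$. That is, replace $u$ by $u+te_s$ and $\Delta$ by $\Delta-te_s$, and subtract the increase of $F$ from $x_s$. The slack of every set containing $s$ is unchanged. At $t=\Delta_s$, the bound for $J\setminus\{s\}$ would be $g(J)-g(\{s\})<x(J\setminus\{s\})$. By continuity, there is a first $t<\Delta_s$ at which a nonempty proper subset becomes tight. One segment thus reduces this case to the previous one. ∎

## Appendix B. Main Proofs

### B.1 Proof of Lemma 1

The matrix bound holds initially. Suppose that it holds before a batch, and write $\Lambda=\Lambda(w)$. The new error is
$$(\Lambda+X^\top X/\sigma_s^2)^{-1}\big(\Lambda(\hat\beta-\beta)+X^\top\epsilon/\sigma_s^2\big).$$
Its second moment is therefore at most $\mathbb E(\Lambda+X^\top X/\sigma_s^2)^{-1}$.

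Consider one sample $x$, and put $q=\sigma_s^2+x^\top\Lambda^{-1}x$. Let $\kappa^{-1}=\sigma_s^2+\operatorname{Tr}[\Sigma_s\Lambda^{-1}]+2\|\Omega\|/p$. Since $\|\Lambda^{-1}\|\le\|\Omega\|/p$, the Gaussian fourth moment formula gives $\mathbb E[(\theta^\top x)^2q]\le\kappa^{-1}\theta^\top\Sigma_s\theta$ for every $\theta$. By the Cauchy–Schwarz inequality, $\mathbb E[xx^\top/q]\succeq\kappa\Sigma_s$. The Sherman–Morrison formula now yields
$$\mathbb E(\Lambda+xx^\top/\sigma_s^2)^{-1}\preceq\Lambda^{-1}-\kappa\Lambda^{-1}\Sigma_s\Lambda^{-1}\preceq(\Lambda+\kappa\Sigma_s)^{-1}.$$
This is one step of (3). For $M\succeq0$, the map $V\mapsto(V^{-1}+M)^{-1}$ is monotone and concave on positive definite matrices. By Jensen's inequality, we may thus apply the bound to the samples of a batch one at a time.

The derivative of (4) in $w_s$ is $\sigma_s^2+\operatorname{Tr}[\Sigma_s\Lambda^{-1}]$. Its second derivative has absolute value at most $\|\Omega\|^2$. The last claim follows from (3) by Taylor's theorem. ∎

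### B.2 The Lower Bound

Let $N_s(t)$ count the samples of task $s$ among the first $t$, and let $T\ge1$ be the stopping time of the learner.

**Proposition 11.** *Consider learners with $o(p^2)$ bits and $O(p)$ samples. For every $\delta>0$, with probability tending to one there is a nondecreasing path $w(0)=0,w(1),\dots,w(T)$ with the following properties. First, $R_s(\hat\beta)\ge v_s(w(T))-\delta$ for all $s$. Second, for all $t\le t'$ and all $S\subseteq[K]$,*
$$\frac1p\sum_{s\in S}\big(N_s(t')-N_s(t)\big)\ge F(w(t'))-F\big(w(t)^S+w(t')^{S^c}\big)-\delta.\tag{10}$$

*Proof.* We simulate the learner from Gaussian units and then apply Lemma 7.

Fix the randomness of the learner and add the sample counters to its state. All bounds below are uniform over the resulting deterministic learners with $B$ bits. Define $\varepsilon_p\to0$ by $B+p\log p=\varepsilon_p^3p^2$, and put $k=\lceil\varepsilon_p^2p\rceil$. We may assume that $1/\delta$ is an integer. Let $L\ge2K$ be a multiple of it, and put $\eta=L^{-2}$.

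**Step 1: Phases.** We divide the run into phases and attach a record to each. Phase $j$ starts with a center $m_{j-1}\in\mathbb B$, where $m_0=0$. For each task $s$, draw $L$ fresh chunks of length
$$\ell_{j,s}=\big\lceil p\eta\big(\sigma_s^2+R_s(m_{j-1})\big)\big\rceil.$$
Serve the requests of the learner from these chunks, in order. A chunk is *opened* when it is first used. The phase ends when the learner stops, or when its next request would open an $(L+1)$-th chunk in total. Unused samples are discarded. The learner still receives fresh independent samples, so its run has the correct law.

At most $K$ opened chunks are unfinished at the end of a phase. A complete phase therefore uses between $cp/L$ and $Cp/L$ samples. We may thus run a fixed number of phases, at most $CL$, opening no chunks once the learner has stopped.

At the end of phase $j$, draw $U_j=\sqrt{p\tau_j}\,\beta+Z_j$, where $Z_j$ is standard Gaussian. Let $\mathcal H_j$ consist of the earlier records, the lengths $\ell_j$, and $U_j$. Let $m_j^*$ and $\Xi_j$ be the posterior mean and covariance of $\beta$ given $\mathcal H_j$ and the opened chunks. By Lemma 13, $p\,\mathbb E\|\Xi_j\|_F^2$ integrates to at most $b^2$ as a function of $\tau_j$. We can therefore choose deterministic $\tau_j\in(0,\varepsilon_p]$, one after another, such that
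$$\mathbb E\|\Xi_j\|_F^2\le b^2/(p\varepsilon_p).\tag{11}$$

Let $m_j$ be the point nearest to $m_j^*$ in a fixed $1/p$-net of $\mathbb B$ with $e^{O(p\log p)}$ points. By orthogonality of conditional expectations,
$$\mathbb E\|m_j^*-m_{j-1}\|^2\le\mathbb E\|\beta-m_{j-1}\|^2-\mathbb E\|\beta-m_j\|^2+p^{-2}.$$
Summing over the phases gives
$$\sum_j\mathbb E\|m_j^*-m_{j-1}\|^2\le b^2+o(1).\tag{12}$$

Let $V_j$ consist of the numbers of opened chunks of each task, the state of the learner at the end of the phase, and $m_j$. It takes at most $e^{O(B+p\log p)}$ values. The *record* of the phase consists of $\ell_j$, $U_j$, $V_j$, and the pairs $(\rho,Y)$ of the opened chunks, formed with center $m_{j-1}$. Let $\mathbb P$ be the joint law of $\beta$ and all records.

**Step 2: The simulation.** Define a second law $\tilde{\mathbb P}$ by the same recipe, with three changes.

- Each $\ell_{j,s}$ is uniform on the integers in $[p\eta\sigma_s^2,\ p\eta(\sigma_s^2+4b^2)+1]$.
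- Each $U_j$ is standard Gaussian.
- Each chunk of task $s$ is reconstructed from a triple $(\rho,Y,Z')$ with independent components. Here $\rho\sim N\big(0,\ell_{j,s}(p\eta\sigma_s^2)^{-1}I\big)$, the vector $Y$ is a fresh unit of length $\eta$, and $Z'$ is standard Gaussian.

The value $V_j$ is computed by the same measurable function as before. Under $\tilde{\mathbb P}$, the records depend on $\beta$ only through the units of the opened chunks. The simulation is thus a strategy in the sense of Appendix A.1, with guess $m_{j-1}$ throughout phase $j$. Its position satisfies $|w|\le CL\cdot L\eta=C$.

**Step 3: The two laws are close.** We claim that
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le Cp/L+o(p).\tag{13}$$
Use the chain rule and consider phase $j$. The lengths contribute $O(\log p)$, and $U_j$ contributes at most $p\varepsilon_pb^2/2$.

For a vector $\alpha$ of chunk counts, take the first $\alpha_s$ chunks of each task $s$. Let $G_\alpha$ collect their pairs $(\rho,Y)$, and let $Z_\alpha$ collect their matrices $Z'$. If $\omega$ is a value of $V_j$ with count vector $\alpha$, these chunks and $\mathcal H_j$ decide whether $V_j=\omega$. Hence
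$$\{V_j=\omega\}=\{Z_\alpha\in A_\omega\}$$
for a set $A_\omega$ determined by $(\mathcal H_j,G_\alpha)$. On this event, the log-likelihood ratio of the rest of the record, given $\beta$ and $\mathcal H_j$, is
$$\log\frac{d\mathbb P}{d\tilde{\mathbb P}}(G_\alpha\mid\beta,\mathcal H_j)+\log\frac{P_\beta(A_\omega)}{Q(A_\omega)},\tag{14}$$
in the notation of Lemma 9.

The two variances of $\rho$ have ratio $1+O(1/p)$. Together with Lemma 8, this shows that the two conditional laws of $G_\alpha$ have divergence $O(1)$. There are $O(1)$ vectors $\alpha$, so by Lemma 14 the first term of (14) contributes $O(1)$.

For the second term, apply Lemma 9 conditionally on $(\mathcal H_j,G_\alpha)$, and sum over $\omega$. On $\{V_j=\omega\}$, the posterior in that lemma has mean $m_j^*$ and covariance $\Xi_j$. The number of rows is at most $Cp/L$. The contribution is therefore at most
$$\frac1k\,\mathbb E\log\frac1{Q(A_{V_j})}+\frac{Cp}L\,\mathbb E\Big[\|m_j^*-m_{j-1}\|^2+\|\Xi_j\|_F+k\|\Xi_j\|_F^2\Big].$$

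Since $dP_\beta/dQ\le e^{Cp}$, we have $Q(A_\omega)\ge e^{-Cp}\,\mathbb P(V_j=\omega\mid\mathcal H_j,G_\alpha)$. For each $\alpha$, bound the resulting entropy by the logarithm of the number of values. The first summand is then $O(B+p\log p)/k=O(\varepsilon_pp)$. By (11), the terms with $\Xi_j$ contribute $o(p)$. Summing over $j$ and using (12) proves (13).

**Step 4: Conclusion.** Let $\mathcal T_p$ be the intersection of the sets in Lemma 7, over the $O(1)$ relevant pairs of grid points and the tolerances $\delta$ and $\delta^2$. Let $E$ be the event that $\beta\in\mathcal T_p$ and one of the following occurs.

- For some $S$ and two positions $w\le w'$ at phase boundaries, the charge to the tasks in $S$ between them is at most $\Phi(w')-\Phi(w^S+w'^{\,S^c})-\delta$.
- For some $s$, the final position $w$ satisfies $R_s(\hat\beta)<v_s(w+\delta e_s)-\delta$.

This event is determined by $\beta$ and the records. For the second case, note that projecting $\Sigma_s^{1/2}\hat\beta$ onto the convex set $\Sigma_s^{1/2}\mathbb B$ gives a guess in $\mathbb B$ with no larger risk on task $s$. Lemma 7 and (7) thus give $\tilde{\mathbb P}(E)\le O(1)\,e^{-c\delta^4p}$, where $c$ does not depend on $L$. By (13) and Lemma 14,
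$$\limsup_p\mathbb P(E)\le C/(L\delta^4).$$

Under $\mathbb P$, an opened chunk of task $s$ has at least $p(\eta\sigma_s^2+\text{its charge})$ samples. The opened chunks contain at most $CL\cdot K\cdot Cp\eta\le Cp/L$ unused samples in total.

Let $w(t)$ be the position at the last phase boundary up to time $t$, and add $\delta$ to every coordinate of $w(T)$. Recall that $F$ is Lipschitz and that a phase has at most $Cp/L$ samples. If $\beta\in\mathcal T_p$ and $E$ does not occur, both properties therefore hold with $C\delta+C/L$ in place of $\delta$. Let $L\to\infty$ and rename $\delta$. ∎

### B.3 The Learner

Fix a target $w$ and $\eta\in(0,1)$. For task $s$, use the grid $0,\theta_s,\theta_s+\eta,\dots$, where $\theta_s\in(0,\eta)$. End it at the first positive point $\bar w_s\ge w_s$. A concave function of one variable has only countably many kinks. By Fubini's theorem, we can therefore choose $\theta$ so that $\partial_s\Phi(u)$ exists at every grid point $u$ with $u_s>0$. Let $m(u)=\mathbb E[\beta\mid\mathcal Y_u]$, regarded as a function of the units below $u$.

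The learner builds substitutes for the units from its samples. Its position $u$ is the grid point up to which they are complete. It builds the next unit of task $s$, of length $\eta'\le\eta$, as follows.

1. When the first sample for this unit arrives, it fixes the center $m=m(u)$.
2. From $\lceil\eta^2p\rceil$ samples it computes the mean squared residual $\hat q$.
3. From $\ell=\lceil p\eta'\hat q\rceil$ further samples it computes (8), with $\eta'$ in place of $\eta$.

It recovers $z_i$ from $x_i$ by drawing the component in the kernel of $\Sigma_s$ itself. Units of different tasks may be under construction at the same time. Samples of task $s$ are ignored while $u_s$ equals a prescribed cap, which may be raised at prescribed times. On reaching $\bar w$, the learner outputs $m(\bar w)$.

**Proposition 12.** *This learner can be run with $O(p\log p)$ bits. For any curriculum fixed in advance, the following hold with probability tending to one.*

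1. *In every time interval, it uses at most $p(x_s+C\eta)$ samples of task $s$, where $x_s$ is the cost to task $s$ of its moves in that interval.*
2. *If it reaches $\bar w$, then $R_s(\hat\beta)\le v_s(w)+2\eta$ for all $s$.*

*Proof.* First consider genuine Gaussian units and a grid point $u$ with $u_s>0$. By (5) and concavity, $\mathbb ER_s(m(u))\to v_s(u)$. By (7), for every $\delta>0$ we have $R_s(m(u))\ge v_s(u+\delta e_s)-\delta$ with probability tending to one. This lower bound tends to $v_s(u)$ as $\delta\downarrow0$, so $R_s(m(u))\to v_s(u)$ in probability. Hence the event
$$R_s(m(u))\le v_s(u)+\eta\quad\text{for all }s\text{ and all grid points }u\text{ with }u_s>0\tag{15}$$
has probability tending to one.

We transfer (15) to the substitutes. For the analysis, extend the curriculum until all units are built. Reveal all samples of a unit when its construction starts. The center of each unit is determined by what was revealed earlier.

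The ratio $\hat q/(\sigma_s^2+R_s(m))$ is a normalized chi-squared variable with $\lceil\eta^2p\rceil$ degrees of freedom. Hence $\mathbb E(\sqrt\ell-\sqrt{\ell^*})^2=O(1)$. By Lemma 8, given $\beta$ and everything revealed earlier, each substitute has divergence $O(1)$ from a genuine unit. There are $O(1)$ units. By the chain rule, the joint law of $\beta$ and all substitutes has divergence $O(1)$ from the genuine law. By Lemma 14, (15) holds for the substitutes with probability tending to one.

The learner stores $O(1)$ vectors and scalars: the units, the centers, and running sums such as $\sum\rho_iz_i$ and $\sum\rho_i^2$. The map $m(u)$ is $C\sqrt p$-Lipschitz in the units, since its Jacobian is a posterior covariance times a matrix of norm at most $C\sqrt p$. Rounding to $O(\log p)$ bits per coordinate therefore changes the centers and the output by $o(1)$, with probability tending to one. The divergence bound for the unrounded units holds for any centers. This proves the memory bound and part 2.

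For part 1, the estimates $\hat q$ are consistent, so every unit uses at most $C\eta p$ samples. Suppose that the $i$-th unit of task $s$ is started at position $u^i$. For $i\ge2$, (15) shows that it uses at most $p\eta(\sigma_s^2+v_s(u^i)+C\eta)$ samples. Its completion moves the position to a point that is at most $u^{i+1}$, where we take $u^{i+1}=\bar w$ for the last unit. By diminishing returns, this move costs at least $\eta(\sigma_s^2+v_s(u^{i+1}))$.

The differences $\eta(v_s(u^i)-v_s(u^{i+1}))$ telescope to at most $\eta b^2$, and there are at most $C/\eta$ units. The first unit and the units cut by the ends of the interval add at most $C\eta p$ samples. ∎

Given a staircase to $w$ with a segment for each task, round its corners up to the grid and use them as caps. The coordinate of each task already visited is rounded to a positive grid point. Give each segment a block of $p(\text{its cost}+C\eta)$ samples. By part 1, each corner is reached within its block. Since $\eta$ is arbitrary, we obtain the following fact.

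**(S)** *If a staircase to $w$ has a segment for each task and has cost vector $x$, then $(x,v(w))$ is achievable with $O(p\log p)$ bits, by a curriculum with one block for each segment.*

### B.4 Proofs of Theorem 2 and Corollary 3

If (6) holds, Lemma 10 and (S) show that $(n,d)$ is achievable with $O(p\log p)$ bits and at most $2K-1$ blocks.

Conversely, let $\mathcal C$ be the set of pairs for which (6) has a solution. Any solution satisfies $w_s\le n_s/\sigma_s^2$. Since $F$ is continuous and $v$ is lower semicontinuous, $\mathcal C$ is closed. If $(n,d)\notin\mathcal C$, choose $\delta>0$ such that adding $2\delta$ to all coordinates still gives a pair outside $\mathcal C$.

Suppose that $N_s\le(n_s+\delta)p$, and that the event in (1) and the event in Proposition 11 both occur. Take $t=0$ and $t'=T$ in (10). Then $w(T)$ solves (6) for the enlarged pair, which is impossible. Hence the probability in (1) tends to zero. This proves Theorem 2.

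For Corollary 3, run (2)–(3) along the staircase of Lemma 10. End each block when $w_s$ first reaches the next corner. The sequence (3) is deterministic, and Lemma 1 gives $N_s\le(n_s+o(1))p$. It also gives
$$\mathbb ER_s(\hat\beta)\le\operatorname{Tr}[\Sigma_s\Lambda(w)^{-1}]=\partial_s\Phi_p(w).$$
The right side tends to $v_s(w)\le d_s$, because the second derivatives of $\Phi_p$ are uniformly bounded. ∎

### B.5 Proofs of Theorems 4 and 5

For Theorem 4, let $w$ solve (6), and put $n'_s=F(w^{[s]})-F(w^{[s-1]})$. By (S), the pair $(n',d)$ is achievable by a single pass in the order $1,\dots,K$. With $\pi_0=0$,
$$\sum_s\pi_sn_s=\sum_j(\pi_j-\pi_{j-1})\,n(\{j,\dots,K\})\ge\sum_j(\pi_j-\pi_{j-1})\big(F(w)-F(w^{[j-1]})\big)=\sum_s\pi_sn'_s.$$

For Theorem 5, use the coordinates $\gamma_sw_s$ and replace $\sigma_s^2$ by $\sigma_s^2/\gamma_s$. Then $\sigma_1\ge\dots\ge\sigma_K$ and $\Phi(w)=\varphi(|w|)$ for a nondecreasing function $\varphi$. Every risk is a nonincreasing function of $|w|$.

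Let $w$ solve (6). Let $w^*$ be the endpoint of the single pass in the order $1,\dots,K$ whose cost is exactly $n$. By (S), it suffices to show that $|w|\le|w^*|$.

Put $D_j=w([j])-w^*([j])$, so that $D_0=0$, and suppose that $D_K>0$. Let $j$ be the largest index with $D_{j-1}\le0$. The inequality in (6) for $S=\{j,\dots,K\}$ holds with equality for $w^*$. Subtracting gives
$$0\ge\sum_{s\ge j}\sigma_s^2(D_s-D_{s-1})+\big[\varphi(|w|)-\varphi(|w^*|)\big]+\big[\varphi(w^*([j-1]))-\varphi(w([j-1]))\big].$$
Both brackets are nonnegative. The sum equals
$$\sigma_K^2D_K+\sum_{j\le s<K}(\sigma_s^2-\sigma_{s+1}^2)D_s-\sigma_j^2D_{j-1}>0,$$
a contradiction. ∎

### B.6 Proof of Theorem 6

**Upper bounds.** Let $w$ solve (6). Any single pass to $w$ costs each task at most $F(w)\le Kn_1$. This proves part 2.

For part 1, run the learner of Appendix B.3 on the interleaved stream, with caps $\bar w$. Measure time so that each task offers $p$ samples per unit of time. Let $t_j$ be the length of the stage in which exactly $j$ tasks are below their caps, and let $S$ be the set of these tasks. At the start of that stage the position is at least $\bar w^{S^c}$. The cost of all remaining moves is therefore at most
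$$F(\bar w)-F(\bar w^{S^c})\le jn_1+C\eta.$$
By Proposition 12, the remaining work $W_j=\sum_{i\le j}i\,t_i$ satisfies $W_j\le jn_1+C\eta$. Summation by parts gives
$$\sum_jt_j=\frac{W_K}K+\sum_{j<K}\frac{W_j}{j(j+1)}\le h_Kn_1+C\eta.$$

**Sharpness of $h_K$.** Let $\beta\sim N(0,I/p)$, and let $M$ be large. Let all $\Sigma_s$ equal one projection of rank $\lfloor p/M\rfloor$, and let $\sigma_s^2=e^{-Ms}/M$. Then
$$\Phi(w)=M^{-1}\log(1+|w|),\qquad v_s(w)=\frac1{M(1+|w|)}.$$
The single pass with $1+w([s])=e^{Ms}$ costs each task at most $1+1/M$. It reaches the risks $d_s=e^{-MK}/M$.

Suppose that uniform interleaving achieves $d$ with $\kappa\le2K$ in place of each $n_s$. Take the path of Proposition 11, with $\delta$ small in terms of $M$ and $K$. The risk bound gives $1+|w(T)|\ge e^{MK}/2$. Inequality (10) with $S=\{s\}$ gives $w_s(T)\le3KMe^{Ms}$.

For $j\in[K]$, let $T_j$ be the first time at which $1+|w|\ge e^{Mj}/2$, and put $T_0=1$. Apply (10) with $t=T_{j-1}-1$, $t'=T_j$ and $S=\{j,\dots,K\}$. The preceding bounds give
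$$1+\big|w(t)^S+w(t')^{S^c}\big|\le4K^2Me^{M(j-1)}.$$
Consequently,
$$\frac{(K-j+1)(T_j-T_{j-1})}{Kp}\ge1-\frac{\log(8K^2M)}M-\delta-o(1).$$
Divide by $K-j+1$, sum over $j$, and let $\delta\to0$. We obtain $\kappa\ge h_K\big(1-\log(8K^2M)/M\big)$. As $M\to\infty$, the required factor $\kappa/(1+1/M)$ is thus at least $h_K-o(1)$.

**Sharpness of $K$.** Keep the same prior. Let $\Pi_0,\dots,\Pi_K$ be mutually orthogonal projections, where $\Pi_0$ has rank $\lfloor p/M\rfloor$ and the others have rank $\lfloor p/M^2\rfloor$. Put $\Sigma_s=\Pi_0+\Pi_s$ and $\sigma_s^2=e^{-M}/M$. Then
$$\Phi(w)=M^{-1}\log(1+|w|)+M^{-2}\sum_s\log(1+w_s).$$
Let $w^*=(e^M,\dots,e^M)$ and $d=v(w^*)$. We have $d_s\le2e^{-M}/M$, and $F(w^*)\to1$ as $M\to\infty$.

The cost vector of each single pass to $w^*$ satisfies the inequalities in (6). So does their average over all orders, which by symmetry is $n_s=F(w^*)/K$. Hence $(n,d)$ is achievable.

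Now suppose that a single pass achieves $d$. Let its first task be $s$, and let that block end at time $T_1$. Take the path of Proposition 11 with $\delta$ small. Since $v_s(w)\ge M^{-2}/(1+w_s)$, we have $1+w_s(T)\ge e^M/(3M)$.

Task $s$ has no samples after $T_1$, so (10) gives $w_s(T)-w_s(T_1)\le\delta/\sigma_s^2$. Thus $1+w_s(T_1)\ge e^M/(4M)$. Apply (10) once more, with $S=[K]$, $t=0$ and $t'=T_1$:
$$N_s/p\ge F(w(T_1))-\delta\ge1-\frac{\log(4M)}M-\delta.$$
As $\delta\to0$ and then $M\to\infty$, the ratio of this bound to $n_s$ tends to $K$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 13** (Guo et al., 2005; Payaró and Palomar, 2009). *Let $\xi$ be a square-integrable random vector, and let $U_\tau=\sqrt\tau\,\xi+Z$ with $Z$ an independent standard Gaussian vector. Then*
$$\frac d{d\tau}I(\xi;U_\tau)=\frac12\,\mathbb E\operatorname{Tr}\operatorname{Cov}(\xi\mid U_\tau).$$
*If $\xi$ is bounded, then also*
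$$\frac d{d\tau}\,\mathbb E\operatorname{Tr}\operatorname{Cov}(\xi\mid U_\tau)=-\mathbb E\|\operatorname{Cov}(\xi\mid U_\tau)\|_F^2.$$
*Both identities may be applied conditionally on side information, provided that $Z$ is independent of $\xi$ and that information together.*

**Lemma 14.** *For probability measures $P\ll Q$ and an event $E$ with $0<Q(E)<1$,*
$$\mathbb E_P\Big(\log\frac{dP}{dQ}\Big)_+\le\mathrm{KL}(P\|Q)+1,\qquad P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.$$

*Proof.* The first bound follows from $x\log x\ge-1$. The second is the data processing inequality for the indicator of $E$. ∎
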